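# A short proof of strong convergence for the Colao–Marino–Xu iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colao, Marino and Xu proved that a viscosity iteration in a Hilbert space converges strongly to a common solution of a monotone equilibrium problem and finitely many fixed point problems for nonexpansive mappings, provided such a solution exists. We derive their theorem from one recursive inequality. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no division into cases. We keep their assumptions that the step sizes tend to zero with divergent sum, that the resolvent parameters stay away from $0$, and that the relaxation weights stay away from $0$ and $1$. Their two conditions on consecutive parameters are not used.

*Keywords:* Equilibrium problem; Nonexpansive mapping; $W$-mapping; Viscosity approximation; Quadratic penalty

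## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We fix a bounded linear operator $A$ and a mapping $f$ on $H$ such that

$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\qquad \|f(x)-f(y)\|\le\alpha\|x-y\|\qquad(x,y\in H), \tag{1}$$

where $\bar\gamma>0$ and $0<\alpha<1$, and a number $0<\gamma<\bar\gamma/\alpha$. For nonexpansive mappings $T_1,\dots,T_N:H\to H$ and a bifunction $G:C\times C\to\mathbb R$, write

$$\mathrm{EP}(G):=\{x\in C: G(x,y)\ge0\ \ \forall y\in C\},\qquad \Omega:=\mathrm{EP}(G)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i).$$

The problem is to approximate the solution of the variational inequality

$$x^*\in\Omega,\qquad \langle(A-\gamma f)x^*,z-x^*\rangle\ge0\quad\forall z\in\Omega. \tag{2}$$

For a single nonexpansive mapping $T$, Marino and Xu [11] extended Moudafi's viscosity method [13] to the iteration

$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n.$$

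An equilibrium step was added to Moudafi's method in [18], and to that of Marino and Xu in [14]. Yao [20] treated a finite family by means of the $W$-mappings (see [4])

$$U_{n,0}:=I,\qquad U_{n,i}:=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I\quad(1\le i\le N),\qquad W_n:=U_{n,N}. \tag{3}$$

Colao, Marino and Xu [7] joined these constructions in the scheme

$$\begin{cases}u_n\in C,\qquad G(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\[2mm] x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\epsilon_nA\big)W_nu_n.\end{cases} \tag{4}$$

(The quantifier is printed as $y\in H$ in [7], but $G$ is defined only on $C\times C$.) Their Theorem 3.1 gives conditions under which $x_n\to x^*$ and $u_n\to x^*$. Its nine-step proof first bounds the iterates and obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma [17]. It then uses two lemmas on $W$-mappings, Opial's property and Xu's lemma on real sequences [19].

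The simplest earlier route to such theorems that we know goes back to Maingé [10]. Abstract versions are due to Aoyama and Kohsaka [2] and to Aoyama and Toyoda [3]; see [1] for the passage from a fixed anchor to a strongly monotone operator. Closest to our setting is Sulaver [16, Theorem 4.3], who treats an equilibrium problem and $W$-mappings of a countable family, with $A=I$, $\gamma=1$, $\beta=0$ and no conditions on consecutive parameters. On this route one bounds the iterates and derives two recursions, one for the residuals and one for the error. One then argues in two cases, for instance according to whether the error is eventually monotone. The cases can be moved into a lemma on real sequences [5,9,15], but that lemma still has to be proved.

In this paper we need only one recursion,

$$(1+\mu\epsilon_n)\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\epsilon_nE_n,\qquad \mu:=\bar\gamma-\alpha\gamma.$$

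To get it, we use the strong monotonicity of $A-\gamma f$ at the *new* point $x_{n+1}$, and we count the viscosity displacement as one more residual. The constants then do not depend on any bound for the iterates. The term $E_n$ is a coercive quadratic function of $x_{n+1}$ plus a penalty on the residuals, whose weight tends to infinity. Negative values of $E_n$ therefore force both boundedness and small residuals, at exactly the indices where these are needed. This gives $\liminf E_n\ge0$ for the whole sequence, and convergence follows.

Several ingredients are borrowed. Lemma 2.1 is Minty's argument [6,12]. The estimate (12) is the computation in [16, Theorem 3.1], and Step 3 is the usual proof of Xu's lemma. Keeping a residual divided by the step size inside the recursion is a device we recall from work on split problems, such as [21], where it is applied after boundedness has been proved. Our contribution is the recursion above, with its coercive remainder, and the resulting proof.

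## 2. Preliminaries

We take for granted the contraction principle, the basic properties of the metric projection $P_K$, and the following facts: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous. We also use the identities

$$\|v-p\|^2=\|x-p\|^2-\|v-x\|^2+2\langle v-x,v-p\rangle, \tag{5}$$

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{6}$$

If $T:H\to H$ is nonexpansive, the Cauchy–Schwarz inequality gives

$$\langle(x-Tx)-(y-Ty),x-y\rangle\ge0\qquad(x,y\in H). \tag{7}$$

The conditions on $G$ are that, for all $x,y,z\in C$,

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\liminf_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

As in [7], the theorem concerns sequences satisfying (4). If these conditions hold with $\limsup$ in (A3), and in particular under the hypotheses of [7, Theorem 3.1], the first line of (4) has exactly one solution $u_n$ for every $x_n\in H$ and $r_n>0$ [6,8]. This shows that the scheme can be run. It plays no part in the proofs below.

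**Lemma 2.1.** *(See [6,12].) If $G$ satisfies (A1)–(A4) and $T:H\to H$ is nonexpansive, then*

$$\begin{aligned}\mathrm{EP}(G)&=\{z\in C: G(y,z)\le0\ \ \forall y\in C\},\\ \mathrm{Fix}(T)&=\{z\in H:\langle y-Ty,z-y\rangle\le0\ \ \forall y\in H\}.\end{aligned}$$

*In particular, both sets are closed and convex.*

**Proof.** In the first equality, "$\subset$" follows from (A2). Conversely, let $z$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)z$ for $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y),$$

so $G(z,y)\ge0$ by (A3). The second equality is the first one applied to the bifunction $\langle x-Tx,y-x\rangle$ on $H\times H$. This bifunction vanishes on the diagonal, is continuous, is affine in $y$ and satisfies (A2) by (7). Its equilibrium points are the fixed points of $T$. $\square$

## 3. Main result

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T_1,\dots,T_N:H\to H$ be nonexpansive. Let the bounded linear operator $A$ and the contraction $f$ satisfy (1), and let $0<\gamma<\bar\gamma/\alpha$ and $0\le\beta<1$. Suppose that*

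(i) *$G:C\times C\to\mathbb R$ satisfies (A1)–(A4), and $\Omega\ne\emptyset$;*

(ii) *$\epsilon_n>0$, $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$;*

(iii) *$r_n>0$ and $\liminf_n r_n>0$;*

(iv) *the weights in (3) satisfy $0<a\le\lambda_{n,i}\le b<1$ for all $n$ and $i$.*

*Then (2) has a unique solution $x^*$, characterized by $x^*=P_\Omega(I-(A-\gamma f))x^*$. For every $x_1\in H$, sequences $\{x_n\}$ and $\{u_n\}$ satisfying (4) converge strongly to $x^*$.*

**Proof.** Put $B:=A-\gamma f$, $\mu:=\bar\gamma-\alpha\gamma>0$ and $L:=\|A\|+\alpha\gamma$. By (1), $B$ is $L$-Lipschitz and

$$\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2\qquad(x,y\in H). \tag{8}$$

The set $\Omega$ is closed and convex by Lemma 2.1. Hence, for every $t>0$, the solutions of (2) are the fixed points of $P_\Omega(I-tB)$. For $t=\mu/L^2$ this map is a contraction, since (8) gives $\|(I-tB)x-(I-tB)y\|^2\le(1-\mu^2/L^2)\|x-y\|^2$. This proves the first assertion.

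Set $d_n:=\|x_n-x^*\|$ and

$$v_{n,i}:=U_{n,i}u_n,\qquad w_n:=\beta x_n+(1-\beta)v_{n,N},\qquad g_n:=Av_{n,N}-\gamma f(x_n),$$

so that $x_{n+1}=w_n-\epsilon_ng_n$. Define the residual

$$\rho_n:=\max\Big\{\|x_n-u_n\|,\ \max_{1\le i\le N}\|T_iv_{n,i-1}-u_n\|,\ \|x_{n+1}-w_n\|\Big\}.$$

The closed ball with centre $u_n$ and radius $\rho_n$ contains $x_n$ and every $T_iv_{n,i-1}$. By convexity it contains every $v_{n,i}$ and $w_n$. Since $\|x_{n+1}-w_n\|\le\rho_n$,

$$\text{any two of the points }\ x_n,\ u_n,\ v_{n,i},\ T_jv_{n,j-1},\ x_{n+1}\ \text{ are at most }3\rho_n\text{ apart.} \tag{9}$$

**Step 1.** There are numbers $M_n\to\infty$ such that, for all $n$,

$$(1+\mu\epsilon_n)d_{n+1}^2\le d_n^2-\epsilon_nE_n,\qquad E_n:=\frac\mu2d_{n+1}^2+2\langle Bx^*,x_{n+1}-x^*\rangle+M_n\rho_n^2. \tag{10}$$

*Proof of Step 1.* Taking $y=x^*$ in (4) and using Lemma 2.1, we get $\langle u_n-x_n,u_n-x^*\rangle\le r_nG(u_n,x^*)\le0$. So (5) gives

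$$\|u_n-x^*\|^2\le d_n^2-\|x_n-u_n\|^2. \tag{11}$$

For fixed $n$, let $\Delta_i:=\|u_n-x^*\|^2-\|v_{n,i}-x^*\|^2$. From (3), (6) and $\|T_iv_{n,i-1}-x^*\|\le\|v_{n,i-1}-x^*\|$ we obtain

$$\Delta_i\ge\lambda_{n,i}\Delta_{i-1}+\lambda_{n,i}(1-\lambda_{n,i})\|T_iv_{n,i-1}-u_n\|^2.$$

As $\Delta_0=0$, iteration and (iv) yield

$$\Delta_N\ge a^N(1-b)\sum_{i=1}^N\|T_iv_{n,i-1}-u_n\|^2. \tag{12}$$

By (6) and (11),

$$\|w_n-x^*\|^2\le\beta d_n^2+(1-\beta)\|v_{n,N}-x^*\|^2\le d_n^2-(1-\beta)\big(\|x_n-u_n\|^2+\Delta_N\big).$$

With $c:=(1-\beta)a^N(1-b)\in(0,1)$, a second use of (5) therefore gives

$$\begin{aligned}d_{n+1}^2&=\|w_n-x^*\|^2-\|x_{n+1}-w_n\|^2-2\epsilon_n\langle g_n,x_{n+1}-x^*\rangle\\&\le d_n^2-c\rho_n^2-2\epsilon_n\langle g_n,x_{n+1}-x^*\rangle.\end{aligned} \tag{13}$$

By (9), $\|g_n-Bx_{n+1}\|\le3L\rho_n$. Hence, by (8),

$$\langle g_n,x_{n+1}-x^*\rangle\ge\mu d_{n+1}^2+\langle Bx^*,x_{n+1}-x^*\rangle-3L\rho_nd_{n+1}.$$

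Insert this in (13) and use $6L\rho_nd_{n+1}\le\frac\mu2d_{n+1}^2+\frac{18L^2}{\mu}\rho_n^2$. The result is (10) with $M_n:=c/\epsilon_n-18L^2/\mu$, which tends to infinity by (ii).

**Step 2.** $\liminf_nE_n\ge0$.

*Proof of Step 2.* Suppose that $E_n\le-\delta<0$ along a subsequence, on which we may assume $M_n>0$. All limits in this step are taken along it. Completing the square in $E_n\le 0$ gives

$$\frac\mu2\Big\|x_{n+1}-x^*+\frac2\mu Bx^*\Big\|^2+M_n\rho_n^2\le\frac2\mu\|Bx^*\|^2.$$

Thus $\rho_n\to0$ and the points $x_{n+1}$ are bounded. After a further extraction, $x_{n+1}\rightharpoonup z$. By (9), $u_n$ and each $v_{n,i}$ are bounded and tend weakly to $z$ as well. In particular, $z\in C$.

For $y\in C$, (A2) and (4) give $G(y,u_n)\le\|y-u_n\|\rho_n/r_n$, and the right-hand side tends to $0$ by (iii). So $G(y,z)\le0$ by (A4). Likewise, for $y\in H$ and $1\le i\le N$, (7) and (9) give

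$$\langle y-T_iy,v_{n,i-1}-y\rangle\le\langle v_{n,i-1}-T_iv_{n,i-1},v_{n,i-1}-y\rangle\le3\rho_n\|v_{n,i-1}-y\|\to0,$$

so $\langle y-T_iy,z-y\rangle\le0$. By Lemma 2.1, $z\in\Omega$. Now (2) yields the contradiction

$$-\delta\ge E_n\ge2\langle Bx^*,x_{n+1}-x^*\rangle\to2\langle Bx^*,z-x^*\rangle\ge0.$$

**Step 3.** $x_n\to x^*$ and $u_n\to x^*$.

*Proof of Step 3.* Let $\delta>0$. By Step 2 there is $m$ with $E_n\ge-\mu\delta$ for all $n\ge m$. For these $n$, (10) gives $(1+\mu\epsilon_n)(d_{n+1}^2-\delta)\le d_n^2-\delta$, and hence

$$d_{n+1}^2-\delta\le(d_m^2-\delta)\prod_{k=m}^n(1+\mu\epsilon_k)^{-1}.$$

The right-hand side tends to $0$ because $\sum_k\epsilon_k=\infty$. As $\delta$ was arbitrary, $d_n\to0$. Finally, $\|u_n-x^*\|\le d_n$ by (11). $\square$

**Remark 3.2.** Theorem 3.1 contains [7, Theorem 3.1], which assumes in addition that $\beta>0$, $r_n/r_{n+1}\to1$ and $\lambda_{n,i}-\lambda_{n-1,i}\to0$ for each $i$. That conditions on consecutive parameters can be dropped is already known for closely related schemes [3,16].

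**Remark 3.3.** The proof in [7] uses the estimate $\|I-tA\|\le1-t\bar\gamma$ for $0<t\le\|A\|^{-1}$. This holds for self-adjoint $A$, but it does not follow from (1) alone. For example, on $\mathbb R^2$ the operator $A(s_1,s_2)=(s_1-s_2,s_1+s_2)$ satisfies (1) with $\bar\gamma=1$, while $\|I-tA\|=\sqrt{(1-t)^2+t^2}>1-t$. The proof above does not use this estimate, so it covers the theorem whether or not self-adjointness is read into strong positivity.
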